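\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\sign}{sign}

\title{Identifying Protest Votes in Multidimensional Spatial Voting:\\
A Polynomial-Time Method and a Low-Degree Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust ideal point methods flag a vote as a protest when it contradicts the legislator's position, yet positions must be learned from the same votes. We ask how many votes an efficient algorithm must mislabel. There are $n$ legislators and $n$ bills, and sincere votes are determined by arbitrary points and hyperplanes in a fixed dimension $K\ge2$. Each vote is reversed independently with its own unknown probability, bounded by a constant below $1/2$. Exhaustive $\ell_0$ minimization then mislabels $O(n\log n)$ votes. For each fixed $\varepsilon>0$, we give a polynomial-time method that mislabels at most $n^{2-1/K+\varepsilon}$ votes with high probability, without knowing $K$ or the probabilities. In two dimensions, its exponent $3/2$ is optimal under the planted clique hypothesis. We then show that low-degree polynomial estimators have no exponent below $2$ that holds in all dimensions. In a dimension $K=O(\varepsilon^{-4})$, every estimator of degree at most $(\log n)^{3/2}$ has worst-case expected squared error at least $n^{2-\varepsilon}$ for large $n$, even if all reversal probabilities lie between $0.5\%$ and $1.5\%$.
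\end{abstract}

\section{Introduction}
Much of what is known about legislative ideology comes from fitting spatial models to roll calls (Poole and Rosenthal, 1997; Clinton et al., 2004). These models treat a vote as evidence of a position. A protest vote is misleading evidence, because it puts a legislator on the side of colleagues with whom she disagrees. To discount such votes we must find them, and to find them we must already know how she would have voted sincerely.

The Squad in the U.S. House is a familiar case. Its members sometimes join Republicans in opposing Democratic bills, and standard scalings place them toward the center. Labour rebels in the House of Commons are misplaced for a similar reason (Spirling and McLean, 2007). In both cases protest is uneven: some legislators protest far more than others, and some bills attract far more protest than others.

Seo, Lim, Lee and Park (2025) address the problem by giving each vote a shift parameter with an $\ell_0$ penalty. They study identifiability, fit the model by an EM algorithm, and report nonzero shifts as protest votes. They also observe that a second dimension can absorb part of the protest behavior. Their work raises a question that identifiability does not answer. \emph{In a multidimensional policy space, how accurately can a fast algorithm identify protest votes from one roll call matrix?}

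We study this question with no assumption on the locations of legislators or bills. Suppose that there are $n$ of each, that $K\ge2$ is fixed, and that votes are reversed independently with unknown, unequal probabilities bounded by a constant below $1/2$. Table~\ref{tab} summarizes the answer. Theorems~\ref{thm:upper} and~\ref{thm:curse} are the main contributions. The two propositions adapt known arguments and serve as benchmarks.

\begin{table}[h]
\centering\small
\caption{Error in recovering the $n^2$ sincere votes, for fixed $\varepsilon>0$ and large $n$.}\label{tab}
\begin{tabular}{llll}
\toprule
Estimators & Dimension & Error & Result\\
\midrule
Exhaustive $\ell_0$ minimization & any $K$ & $O(n\log n)$ & Proposition~\ref{prop:erm}\\
Proposed polynomial-time method & $K\ge2$ & $\le n^{2-1/K+\varepsilon}$ & Theorem~\ref{thm:upper}\\
Polynomial time, assuming planted clique & $K\ge2$ & $\ge n^{3/2-\varepsilon}$ & Proposition~\ref{prop:pc}\\
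Low-degree polynomials (squared error) & $K\ge C\varepsilon^{-4}$ & $\ge n^{2-\varepsilon}$ & Theorem~\ref{thm:curse}\\
\bottomrule
\end{tabular}
\end{table}

Earlier guarantees for binary latent variable models put structure on the response \emph{probabilities}. These are assumed to follow a known link (Davenport et al., 2014; Huang and Gu, 2026), to vary smoothly with position (Zhang et al., 2017), or to be monotone in a one-dimensional order (Graf et al., 2024). Uneven protest destroys all three properties and preserves only the more likely vote. This is the noise model of Massart and N\'ed\'elec (2006), except that here the covariates are unobserved as well. With equal protest rates, averaging over nearest neighbors is a natural route to the exponent $2-1/K$. We know of no earlier polynomial-time method that reaches it with unequal rates.

Our method draws on sum-of-squares clustering (Hopkins and Li, 2018; Kothari et al., 2018). The closest technique is that of Buhai et al. (2023), who use products of a few rows of a random matrix to rule out unbalanced bicliques. We use the same products. The additional step bounds the effect of noise by a small multiple of the estimator's own error, whatever the sincere votes are.

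Known computational barriers for matrices of this kind come from small hidden blocks (Kothari et al., 2023; Luo and Gao, 2024). At a constant noise level, disjoint blocks of side $\sqrt n$ hide only $n^{3/2}$ entries. To go further, we hide a thin geometric band and choose the protest rates to cancel its moments. Moment matching under Massart noise was used by Diakonikolas and Kane (2022), with observed covariates in growing dimension. The use of a random submatrix of a larger fixed matrix is related to Abram et al. (2023).

Section~\ref{sec:model} sets out the model and the $\ell_0$ benchmark. Section~\ref{sec:method} describes the method. Section~\ref{sec:theory} bounds its error and shows that the exponent is optimal in two dimensions. Section~\ref{sec:high} treats higher dimensions, and Section~\ref{sec:concl} concludes. Proofs are in Appendix~\ref{app}.

\section{Preliminary: Spatial Voting with Protests}\label{sec:model}
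There are $I$ legislators and $J$ bills, and we put $n=\max(I,J)\ge3$. The vote $Y_{ij}$ is $1$ for yea and $-1$ for nay. In the model of Seo et al. (2025),
\begin{equation}\label{eq:birt}
P(Y_{ij}=1\mid\gamma_{ij})=\Phi(m_{ij}+\gamma_{ij}),\qquad m_{ij}=\alpha_j+\beta_j^\top\theta_i ,
\end{equation}
where $\theta_i\in\R^K$ is an ideal point, $(\alpha_j,\beta_j)$ describes a bill, and $\gamma_{ij}$ is a shift. We assume $m_{ij}\neq0$ and call $S_{ij}=\sign(m_{ij})$ the \emph{sincere vote}. Let $\cS_K$ be the set of all $I\times J$ sign matrices that arise in this way.

We do not rely on the probit link. We assume only that $S$ is fixed and that the votes are independent, with unknown \emph{protest rates}
\[
\eta_{ij}=P(Y_{ij}\ne S_{ij}).
\]
Every vote with $Y_{ij}\neq S_{ij}$ counts as a protest, including a reversal caused by ordinary utility noise. An estimate $\hat S$ flags the votes with $Y_{ij}\neq\hat S_{ij}$. Its false flags and missed protests together number exactly $d(\hat S,S)$, where $d$ is Hamming distance.

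The main case is $\eta_{ij}\le\bar\eta<1/2$ for all $i,j$. To allow exceptions, define for $h\in(0,1]$
\[
\Delta_h=\sum_{i,j}\Big(1-\frac{1-2\eta_{ij}}{h}\Big)_+ .
\]
In the main case, $\Delta_h=0$ at $h=1-2\bar\eta$. In model \eqref{eq:birt}, suppose that the shifts are independent, are nonzero with probability at most $\pi<1/2$, and otherwise have arbitrary laws. Then $\eta_{ij}\le\pi+\Phi(-|m_{ij}|)$. At $h=1/2-\pi$, only the nearly indifferent votes with $\Phi(-|m_{ij}|)>h/2$ contribute to $\Delta_h$, each by at most $1+1/h$.

Optimizing out a shift with penalty $\frac{\lambda^2}{2}\mathbb I(\gamma_{ij}\ne0)$ leaves the loss $\min\{-\log\Phi(Y_{ij}m_{ij}),\lambda^2/2\}$. If we drop the Gaussian priors and scale all $m_{ij}$ to infinity, the total loss becomes proportional to the number of flagged votes. This is the optimal classification criterion of Poole (2000). Its global minimizer is very accurate, by the counting argument of Srebro et al. (2004).

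\begin{proposition}\label{prop:erm}
Let $S\in\cS_K$, and let $\hat S$ minimize $d(X,Y)$ over $X\in\cS_K$. There is an absolute constant $C$ such that, with probability at least $1-1/n$,
\[
d(\hat S,S)\le2\Delta_h+CKh^{-2}n\log n\qquad\text{for all }h\in(0,1].
\]
\end{proposition}

In the main case, the data therefore determine all but $O(n\log n)$ sincere votes in every fixed dimension. What remains is a question of computation.

\section{Proposed Method}\label{sec:method}
In this section, we explain why comparing voting records fails under uneven protest (Section~\ref{sec:why}), and then define a relaxation that avoids such comparisons (Section~\ref{sec:sdp}).

\subsection{Uneven Protest and Similarity between Legislators}\label{sec:why}
A natural way to recover a legislator's sincere votes is to poll the colleagues whose records most resemble hers. Suppose, however, that A and B share an ideal point and each protests independently on $30\%$ of bills. Suppose also that C never protests and sincerely differs from them on $10\%$ of bills. Then A disagrees with B on about $42\%$ of bills and with C on only about $34\%$. More bills do not remove this bias.

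We instead choose a \emph{caucus} of $a$ legislators together with a common record for it, and score that record against the members' votes. Whenever $\eta_{ij}<1/2$, the expected contribution of vote $(i,j)$ is largest when the record equals $S_{ij}$. The size of the protest rate does not change this.

\subsection{A Semidefinite Relaxation}\label{sec:sdp}
Fix an integer $s\ge2$, put $a=\lceil J^{1/(2s)}\rceil$, and assume $a\le I$. Let $z\in\{0,1\}^I$ indicate the caucus and let $c\in\{-1,1\}^J$ be its record. Polynomials in $(z,c)$ are reduced using $z_i^2=z_i$ and $c_j^2=1$. Call a linear functional $\pE$ on polynomials of degree at most $4s$ \emph{feasible} if
\begin{align}
&\pE[1]=1,\qquad \pE[f^2]\ge0 &&\text{whenever }\deg f\le2s,\label{eq:c1}\\
&\pE\Big[\Big(\sum_iz_i-a\Big)f\Big]=0&&\text{whenever }\deg f\le4s-1,\label{eq:c2}\\
&\pE[z_i]=a/I&&\text{for every }i.\label{eq:c3}
\end{align}
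Expectation over any random pair $(z,c)$ whose caucus has size $a$ and includes all legislators equally often is feasible. The fitted votes are
\[
X(\pE)_{ij}=\frac Ia\,\pE[z_ic_j].
\]
For a true expectation, row $i$ is the average record of the caucuses that contain legislator $i$.

\begin{algorithm}[h]
\caption{Identification of protest votes}\label{alg}
\textbf{Input:} the roll call matrix $Y$ and an integer $s\ge2$.\\
\textbf{Output:} estimated sincere votes $\hat S$ and a set of flagged votes.
\begin{algorithmic}[1]
\State Maximize $\sum_{i,j}Y_{ij}X(\pE)_{ij}$ subject to \eqref{eq:c1}--\eqref{eq:c3}. Let $\hat X$ be the fitted matrix.
\State Set $\hat S_{ij}=\sign(\hat X_{ij})$, breaking ties arbitrarily.
\State Flag every vote with $Y_{ij}\ne\hat S_{ij}$.
\end{algorithmic}
\end{algorithm}

Step 1 is a semidefinite program with a bounded feasible set. It can be solved to accuracy $2^{-n}$ in time $n^{O(s)}$. Whenever our error bound is nontrivial, its proof combines the constraints with multipliers of size $n^{O(s)}$, so we ignore this numerical error. The algorithm uses neither the dimension nor the protest rates.

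\section{Theory}\label{sec:theory}
In this section, we first bound the error of Algorithm~\ref{alg} (Section~\ref{sec:acc}). We then compare the bound with what is possible in polynomial time (Section~\ref{sec:opt}).

\subsection{Accuracy}\label{sec:acc}
Seat the legislators around a circle and add up the Hamming distances between the sincere records of neighbors. Let $\Lambda(S)$ be the smallest total over all seatings. Theorem~\ref{thm:upper} needs no other information about $S$.

\begin{theorem}\label{thm:upper}
Let $S$ be any $I\times J$ sign matrix, let the votes be independent, and let $s$ and $a$ be as in Section~\ref{sec:sdp}. With probability at least $1-1/n$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
d(\hat S,S)\le4\Delta_h+\frac{2a\,\Lambda(S)}{h}+\frac{C_s\,I\sqrt{J\log n}}{h^{2s}}
\qquad\text{for all }h\in(0,1],
\end{equation}
where $C_s$ depends only on $s$.

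Suppose further that, before the algorithm is run, an adversary who sees $Y$ turns any protests into sincere votes and at most $M$ sincere votes into protests. On the same event, the bound holds with $8M/h$ added.
\end{theorem}

The second statement covers coordinated protests by a bloc, which need not be random or independent.

Chazelle and Welzl (1989) proved that, for $K\ge2$, any $I$ points in $\R^K$ can be ordered so that every hyperplane avoiding them separates $O_K(I^{1-1/K})$ consecutive pairs. Hence $\Lambda(S)=O_K(JI^{1-1/K})$ for all $S\in\cS_K$. Taking $s=\max(2,\lceil1/\varepsilon\rceil)$ and $h=1-2\bar\eta$ in \eqref{eq:main} gives the following.

\begin{corollary}\label{cor}
Fix $K\ge2$, $\bar\eta<1/2$ and $\varepsilon>0$. Let $I=J=n$ be large enough in terms of these constants. For every $S\in\cS_K$ and all rates $\eta_{ij}\le\bar\eta$, Algorithm~\ref{alg} runs in time $n^{O(1+1/\varepsilon)}$ and mislabels at most $n^{2-1/K+\varepsilon}$ votes with probability at least $1-1/n$.
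\end{corollary}

The estimate also measures ideological distance. The number of cutting hyperplanes between legislators $i$ and $k$ is $d(S_i,S_k)$, where $S_i$ denotes row $i$. By the triangle inequality, $d(\hat S_i,\hat S_k)$ estimates this number with error at most $2d(\hat S,S)/I$, averaged over pairs.

Straight cutting surfaces are not needed. Suppose only that $\theta_i\in[0,1]^K$ and $d(S_i,S_k)\le n\|\theta_i-\theta_k\|$ for all $i,k$. Any $n$ points in the cube lie on a tour of length $O_K(n^{1-1/K})$ (Few, 1955), so Corollary~\ref{cor} still holds. For this nonparametric class the exponent is optimal among \emph{all} estimators, for every $K\ge2$ and $\bar\eta>0$. Indeed, take ideal points at mutual distance at least $n^{-1/K}/2$. Let the sincere votes on $\lfloor n^{1-1/K}/2\rfloor$ bills be independent fair coins, and let all others be nay. If all rates equal $\bar\eta$, any estimator misses each coin with probability at least $\bar\eta$.

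\subsection{Optimality in Two Dimensions}\label{sec:opt}
We use the planted clique hypothesis in the form of Hajek et al. (2015). Fix $p\in(0,1/2]$. The task is to distinguish the random graph $G(N,p)$ from the same graph with a clique added on $k$ random vertices. Hypothesis $\mathrm{PC}(p)$ states that, if $k\le N^{1/2-\epsilon}$ for a fixed $\epsilon>0$, the two error probabilities of every randomized polynomial-time test sum to at least $1-o(1)$.

\begin{proposition}\label{prop:pc}
Fix $K\ge2$, $\varepsilon>0$ and $\eta\in(0,1/3]$, and assume $\mathrm{PC}(\eta/(1-\eta))$. Let $I=J=n$ and let all protest rates equal $\eta$. No randomized polynomial-time estimator achieves $d(\hat S,S)\le n^{3/2-\varepsilon}$ with probability at least $1/2$ for all large $n$ and all $S\in\cS_K$.
\end{proposition}

The usual hypothesis $\mathrm{PC}(1/2)$ corresponds to $\eta=1/3$. The proof hides one unknown clique among many added ones, an idea we take from Kothari et al. (2023). The hard legislature consists of many small factions, each of which sincerely supports its own few bills. Two dimensions suffice to represent all of these factions, and their sincere votes look like protests.

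Under the hypothesis, and for $\eta\le\bar\eta<1/2$, Corollary~\ref{cor} and Proposition~\ref{prop:pc} show that the best polynomial-time exponent in two dimensions is exactly $3/2$.

\section{Higher Dimensions}\label{sec:high}
The exponent in Corollary~\ref{cor} approaches $2$ as $K$ grows, while that in Proposition~\ref{prop:pc} stays at $3/2$. One might hope that a better use of the geometry would give $3/2$ in every dimension. In this section, we show that no fixed exponent below $2$ is possible for estimators that are low-degree polynomials in the votes, the class studied by Schramm and Wein (2022).

Let $I=J=n$ and $D=\lceil(\log n)^{3/2}\rceil$. Let $Q$ be the law of $Y$ when every sincere vote is nay and every protest rate is $\eta$.

\begin{theorem}\label{thm:curse}
There is an absolute constant $C$ with the following property. Fix $\varepsilon\in(0,1)$, $\eta\in(0,1/4)$ and $K\ge C\varepsilon^{-4}$. For all large $n$ there is a prior on matrices $S\in\cS_K$ and rates $\eta_{ij}\in[\eta/2,3\eta/2]$ whose resulting joint law $P$ satisfies the following.
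\begin{enumerate}
\item[(a)] For all real polynomials $f_{ij}$ of degree at most $D$,
\[
\E_P\sum_{i,j}\big(f_{ij}(Y)-S_{ij}\big)^2\ge n^{2-\varepsilon}.
\]
\item[(b)] For every real polynomial $f$ of degree at most $2D$,
\[
|\E_Pf(Y)-\E_Qf(Y)|\le\frac2n\,\E_Q|f(Y)|.
\]
\item[(c)] Suppose that an estimator, of any form, mislabels at most $n^{2-\varepsilon}$ votes with probability $1-o(1)$, uniformly over $S\in\cS_K$ and rates at most $2\eta$. Then one call to it, with $O(n^2)$ further operations, distinguishes $P$ from $Q$ with error probability $o(1)$.
\end{enumerate}
\end{theorem}

The theorem is unconditional, and the dimension does not grow with $n$. On the same instances, exhaustive $\ell_0$ minimization mislabels only $O(n\log n)$ votes. The gap between the two error bounds is thus almost a factor of $n$. Part (b) says that, to low-degree statistics, this legislature looks like one with no ideological structure at all. Part (c) says that any accurate method would nevertheless have to tell the two apart.

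In the construction, a legislator sincerely votes yea when her latent vector is nearly orthogonal to that of the bill. Just outside this thin band, protest rates oscillate around $\eta$ in a way that cancels the band's moments. Correlations among a few votes on a bill are then negligible because of the cancellation. Correlations among many votes are negligible because many legislators are rarely near the band together.

Lower bounds at degree well above $\log n$ are widely used as evidence against polynomial-time algorithms. They are not a proof, and general conjectures of this type have counterexamples (Buhai et al., 2025). We claim Theorem~\ref{thm:curse} only as stated.

\section{Conclusion}\label{sec:concl}
Suppose that protests are independent and their rates are bounded by a constant below one half. Then all but a polynomially small fraction of votes can be labeled correctly in polynomial time, in any fixed dimension and for any configuration of legislators and bills. In two dimensions, the exponent of our method is optimal under the planted clique hypothesis. Under that hypothesis, no fast algorithm for an $\ell_0$ criterion can match exhaustive optimal classification on all configurations. For low-degree estimators, the shortfall approaches a factor of $n$ as the dimension grows.

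Several questions remain. First, we have not determined the best exponent over $\cS_K$ for $K\ge3$. The upper bound is $2-1/K$, the low-degree lower bound is $2-O(K^{-1/4})$, and the constant in the latter is too large to matter for small $K$. Second, Theorem~\ref{thm:curse} uses unequal rates, and we do not know whether equal rates allow the exponent $3/2$ in every dimension. Finally, Algorithm~\ref{alg} estimates sincere votes rather than coordinates, and its guarantee concerns the whole chamber rather than each member. Its semidefinite program is large, and we have not applied it to data.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abram, D., A. Beimel, Y. Ishai, E. Kushilevitz, and V. Narayanan (2023). Cryptography from planted graphs: security with logarithmic-size messages. \emph{TCC}.

Buhai, R.-D., J.-T. Hsieh, A. Jain, and P. K. Kothari (2025). The quasi-polynomial low-degree conjecture is false. \emph{FOCS}.

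Buhai, R.-D., P. K. Kothari, and D. Steurer (2023). Algorithms approaching the threshold for semi-random planted clique. \emph{STOC}. arXiv:2212.05619.

Chazelle, B. and E. Welzl (1989). Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete \& Computational Geometry} 4.

Clinton, J., S. Jackman, and D. Rivers (2004). The statistical analysis of roll call data. \emph{American Political Science Review} 98.

Davenport, M. A., Y. Plan, E. van den Berg, and M. Wootters (2014). 1-bit matrix completion. \emph{Information and Inference} 3.

Diaconis, P. and D. Freedman (1980). Finite exchangeable sequences. \emph{Annals of Probability} 8.

Diakonikolas, I. and D. M. Kane (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. \emph{COLT}.

Few, L. (1955). The shortest path and the shortest road through $n$ points. \emph{Mathematika} 2.

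Graf, M., A. Carpentier, and N. Verzelen (2024). Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv:2408.15356.

Hajek, B., Y. Wu, and J. Xu (2015). Computational lower bounds for community detection on random graphs. \emph{COLT}.

Hopkins, S. B. and J. Li (2018). Mixture models, robustness, and sum of squares proofs. \emph{STOC}.

Huang, C. and Y. Gu (2026). From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.

Kothari, P. K., J. Steinhardt, and D. Steurer (2018). Robust moment estimation and improved clustering via sum of squares. \emph{STOC}.

Kothari, P. K., S. S. Vempala, A. S. Wein, and J. Xu (2023). Is planted coloring easier than planted clique? \emph{COLT}.

Luo, Y. and C. Gao (2024). Computational lower bounds for graphon estimation via low-degree polynomials. \emph{Annals of Statistics} 52.

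Massart, P. and \'E. N\'ed\'elec (2006). Risk bounds for statistical learning. \emph{Annals of Statistics} 34.

Poole, K. T. (2000). Nonparametric unfolding of binary choice data. \emph{Political Analysis} 8.

Poole, K. T. and H. Rosenthal (1997). \emph{Congress: A Political-Economic History of Roll Call Voting}. Oxford University Press.

Schramm, T. and A. S. Wein (2022). Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics} 50.

Seo, K., J. Lim, S. Lee, and J. H. Park (2025). $\ell_0$-regularized item response theory model for robust ideal point estimation. arXiv:2512.24642.

Spirling, A. and I. McLean (2007). UK OC OK? Interpreting optimal classification scores for the U.K. House of Commons. \emph{Political Analysis} 15.

Srebro, N., N. Alon, and T. Jaakkola (2004). Generalization error bounds for collaborative prediction with low-rank matrices. \emph{NIPS}.

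Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS} 133.

Zhang, Y., E. Levina, and J. Zhu (2017). Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika} 104.
\par}

\appendix
\section{Proofs of the Results in the Main Text}\label{app}
Write $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. Let $W=Y-\E Y$. Its entries are independent, centered and bounded by $2$.

We have $\E Y_{ij}=(1-2\eta_{ij})S_{ij}$. If $X\in[-1,1]^{I\times J}$, then $S_{ij}(S_{ij}-X_{ij})=|X_{ij}-S_{ij}|\le2$. Therefore
\[
\langle\E Y,S-X\rangle=\sum_{i,j}(1-2\eta_{ij})|X_{ij}-S_{ij}|\ge h\|X-S\|_1-2h\Delta_h ,
\]
which rearranges to
\begin{equation}\label{eq:basic}
h\|X-S\|_1\le2h\Delta_h+\langle Y,S-X\rangle+\langle W,X-S\rangle .
\end{equation}

\subsection{Proof of Proposition \ref{prop:erm}}
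Warren (1968) showed that $m\ge N$ quadratic polynomials in $N$ variables have at most $(8em/N)^N$ strict sign patterns. If $m<N$, there are at most $2^N$. With $m=IJ$ and $N=KI+(K+1)J$, this gives $L:=\log(n|\cS_K|)=O(Kn\log n)$.

By Hoeffding's inequality and a union bound, with probability at least $1-1/n$, every $X\in\cS_K$ satisfies
\[
\langle W,X-S\rangle\le\sqrt{8L\,d(X,S)}\le h\,d(X,S)+2L/h\qquad\text{for all }h>0.
\]
Also $\langle Y,S-\hat S\rangle\le0$ and $\|\hat S-S\|_1=2d(\hat S,S)$. Now \eqref{eq:basic} gives $d(\hat S,S)\le2\Delta_h+2L/h^2$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
Let $\pE$ be feasible and $X=X(\pE)$. Define
\[
e_{ij}=z_i(1-c_jS_{ij})/2,
\]
which indicates that $i$ is in the caucus and the record misstates her sincere vote on bill $j$. Both $e_{ij}$ and $z_i-e_{ij}$ have degree two and equal their own squares, so $0\le\pE[e_{ij}]\le a/I$. By \eqref{eq:c3}, $1-S_{ij}X_{ij}=(2I/a)\pE[e_{ij}]$. Hence $X\in[-1,1]^{I\times J}$ and
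\begin{equation}\label{eq:l1}
\|X-S\|_1=\frac{2I}{a}\sum_{i,j}\pE[e_{ij}].
\end{equation}

\begin{lemma}\label{lem:noise}
With probability at least $1-1/n$, every feasible $\pE$ and every $\rho\in(0,1]$ satisfy
\[
\langle W,X-S\rangle\le\rho\|X-S\|_1+C_s\,\rho^{1-2s}I\sqrt{J\log n}.
\]
\end{lemma}

\begin{proof}
The value of $C_s$ may change between displays.

\emph{Step 1: a good event.} For a tuple $\mathbf i=(i_1,\dots,i_{2s})$ of legislators, put $V_{\mathbf i}=\sum_j\prod_{l}W_{i_lj}$. Call $\mathbf i$ \emph{unpaired} if some legislator occurs in it exactly once. In that case $V_{\mathbf i}$ is a sum of $J$ independent centered terms bounded by $4^s$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,
\begin{equation}\label{eq:event}
\max_{\mathbf i\text{ unpaired}}|V_{\mathbf i}|\le C_s\sqrt{J\log n},\qquad
\max_{i,k}|\langle W_i,S_k-S_i\rangle|\le C_s\sqrt{J\log n}.
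\end{equation}
The rest of the proof is deterministic on this event.

\emph{Step 2: the average noise in a caucus.} Put $w_j=a^{-1}\sum_iz_iW_{ij}$ and $z_{\mathbf i}=\prod_lz_{i_l}$. Then
\[
\sum_j\pE[w_j^{2s}]=a^{-2s}\sum_{\mathbf i}\pE[z_{\mathbf i}]\,V_{\mathbf i}.
\]
The weights $\pE[z_{\mathbf i}]=\pE[z_{\mathbf i}^2]$ are nonnegative by \eqref{eq:c1} and sum to $a^{2s}$ by \eqref{eq:c2}. Unpaired tuples thus contribute at most $C_s\sqrt{J\log n}$.

Every other tuple is constant on the blocks of a partition of the $2s$ positions into $p\le s$ blocks. There are at most $s^{2s}$ such partitions. For each one, the tuples that are constant on its blocks have total weight $\pE[(\sum_iz_i)^p]=a^p\le a^s$. Since $|V_{\mathbf i}|\le4^sJ$ and $a^s\ge\sqrt J$, these tuples contribute at most $4^ss^{2s}\sqrt J$. Therefore
\begin{equation}\label{eq:moment}
\sum_j\pE[w_j^{2s}]\le C_s\sqrt{J\log n}.
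\end{equation}

\emph{Step 3: comparison with a second member of the caucus.} By \eqref{eq:c3} and \eqref{eq:c2},
\[
\langle W,X-S\rangle=\frac Ia\sum_i\pE\big[z_i\langle W_i,c-S_i\rangle\big]
=\frac{I}{a^2}\sum_{i,k}\pE\big[z_iz_k\langle W_i,c-S_i\rangle\big].
\]
Write $c-S_i=(S_k-S_i)+(c-S_k)$ and use $z_k(c_j-S_{kj})=-2S_{kj}e_{kj}$. The right side becomes $T_1+T_2$, where
\[
T_1=\frac I{a^2}\sum_{i,k}\pE[z_iz_k]\,\langle W_i,S_k-S_i\rangle,\qquad
T_2=-\frac{2I}a\sum_{k,j}S_{kj}\,\pE[e_{kj}w_j].
\]
The numbers $\pE[z_iz_k]$ are nonnegative and sum to $a^2$. By \eqref{eq:event}, $T_1\le C_sI\sqrt{J\log n}$.

\emph{Step 4: bounding $T_2$ by the error.} The polynomial $q(x)=\rho+S_{kj}x+\rho^{1-2s}x^{2s}$ is nonnegative on $\R$, as one sees by treating $|x|\le\rho$ and $|x|>\rho$ separately. Being univariate, it is a sum of squares of polynomials of degree at most $s$. Consequently $e_{kj}q(w_j)$ and $(z_k-e_{kj})w_j^{2s}$ are sums of squares of polynomials of degree at most $s+2\le2s$. Applying \eqref{eq:c1} to both gives
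\[
-S_{kj}\,\pE[e_{kj}w_j]\le\rho\,\pE[e_{kj}]+\rho^{1-2s}\,\pE[z_kw_j^{2s}].
\]
Sum over $k$ and $j$, and use \eqref{eq:l1} and \eqref{eq:c2}:
\[
T_2\le\rho\|X-S\|_1+2I\rho^{1-2s}\sum_j\pE[w_j^{2s}].
\]
The lemma follows from \eqref{eq:moment} and the bound on $T_1$.
\end{proof}

We next exhibit a good feasible point. Number the legislators modulo $I$ along a seating that attains $\Lambda(S)$. Choose $k$ uniformly, let the caucus be $\{k,\dots,k+a-1\}$, and let $c=S_k$. Expectation under this law is feasible, and its fitted matrix has rows $X^\circ_i=a^{-1}\sum_{l=0}^{a-1}S_{i-l}$. The triangle inequality gives $\sum_id(S_i,S_{i-l})\le l\Lambda(S)$, so $\|X^\circ-S\|_1\le a\Lambda(S)$. By optimality of $\hat X$,
\begin{equation}\label{eq:opt}
\langle Y,S-\hat X\rangle\le\langle Y,S-X^\circ\rangle\le a\Lambda(S).
\end{equation}
Insert \eqref{eq:opt} and Lemma~\ref{lem:noise}, with $\rho=h/2$, into \eqref{eq:basic}:
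\[
\frac h2\|\hat X-S\|_1\le2h\Delta_h+a\Lambda(S)+C_sh^{1-2s}I\sqrt{J\log n}.
\]
Each entry with $\hat S_{ij}\ne S_{ij}$ has $|\hat X_{ij}-S_{ij}|\ge1$. This proves \eqref{eq:main}.

Finally, suppose that the algorithm is run on an altered matrix $Y'$. Then \eqref{eq:opt} holds with $Y'$ in place of $Y$. A vote made sincere contributes at most $0$ to $\langle Y-Y',S-\hat X\rangle$, and a new protest contributes at most $4$. Hence $\langle Y,S-\hat X\rangle\le a\Lambda(S)+4M$. Lemma~\ref{lem:noise} holds for all feasible points at once, so the same argument applies and adds $8M/h$. \qed

\subsection{Proof of Proposition \ref{prop:pc}}
Assume that such an estimator exists, with $\varepsilon<1$ without loss of generality. Put $p=\eta/(1-\eta)$. Given a graph on $N$ vertices, set
\[
k=\lfloor N^{(1-\varepsilon)/2}\rfloor,\quad n=\lfloor N/\log N\rfloor,\quad L=\lceil N/k\rceil,\quad q=\frac{k}{N+Lk},\quad b=nq .
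\]
Then $b$ is of order $k/\log N$.

\emph{The test.} Choose $2n$ distinct vertices at random, and call half of them legislators and half bills. For an edge, set $Y_{ij}=1$ with probability $1-\eta$. In all other cases set $Y_{ij}=-1$. Next, independently with probability $Lq$, give each chosen vertex a uniform label from $\{2,\dots,L+1\}$. Redraw every vote that involves a labeled vertex, making it yea with probability $1-\eta$ if both vertices carry the same label, and with probability $\eta$ otherwise.

Run the estimator on $Y$. Accept if some row of $\hat S$ has a set $B$ of yeas with $|B|\ge b/2$, such that at least $b/2$ legislators are each adjacent to at least three quarters of $B$ in the original graph.

\emph{Without a clique.} Acceptance requires disjoint vertex sets of sizes $u,v\ge b/2$ with edge density at least $3/4$ between them. Since $p\le1/2$, this has probability at most $\sum_{u,v\ge b/2}N^{u+v}e^{-uv/8}=o(1)$.

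\emph{With a clique.} For the analysis, give each unlabeled vertex label $1$ if it is in the clique and label $0$ otherwise. Drawing $2n$ balls from a two-color urn of size $N$, with or without replacement, gives color sequences at total variation distance $O(n/N)$ (Diaconis and Freedman, 1980). Up to $o(1)$ in total variation, the labels are therefore independent. Each of $1,\dots,L+1$ then has probability $q$, because $(1-Lq)k/N=q$.

Let $S_{ij}=1$ exactly when $i$ and $j$ share a nonzero label. Since $p(1-\eta)=\eta$, the votes given the labels are independent with all protest rates equal to $\eta$. Moreover $S\in\cS_2\subseteq\cS_K$. To see this, place a legislator with label $t$ at $(t,t^2)$. For a bill with label $t'\ge1$, take $m_{ij}=\frac12-(t-t')^2$, which is affine in $(t,t^2)$. For a bill with label $0$, take $m_{ij}=-1$.

The joint law is invariant under permutations of the nonzero labels. The expected number of errors in rows with label $1$, counted on the event that the estimator succeeds, is thus at most
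\[
n^{3/2-\varepsilon}/L\le kN^{1/2-\varepsilon}=o(b^2).
\]
With probability $1-o(1)$, label $1$ is carried by $(1+o(1))b$ legislators and by $(1+o(1))b$ bills. By Markov's inequality, with probability at least $1/2-o(1)$, some row of $\hat S$ has a yea set $B$ that differs from the set of label-$1$ bills in $o(b)$ places. Every label-$1$ legislator is adjacent to every label-$1$ bill, so the test accepts. Its two error probabilities sum to at most $1/2+o(1)$, contradicting $\mathrm{PC}(p)$. \qed

\subsection{Proof of Theorem \ref{thm:curse}}
Set
\[
\delta=n^{-\varepsilon/2},\qquad r=\lceil18/\varepsilon\rceil,\qquad k=r+\lceil40r/\varepsilon\rceil .
\]
Then $\delta^{r/2}\le n^{-9/2}$, and $k(k+1)/2\le C\varepsilon^{-4}$ for an absolute constant $C$. Below, $n$ is large, and implied constants depend only on $\varepsilon$ and $\eta$.

\medskip\noindent\emph{Step 1: a profile with vanishing moments.} We construct $L>1$ and a function $g$ supported on $[-L,L]$ such that
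\begin{equation}\label{eq:g}
g(t)=1-2\eta\ \ (|t|<1),\qquad |g(t)|\le\eta/2\ \ (|t|\ge1),\qquad\int t^lg(t)\,dt=0\ \ (0\le l<r).
\end{equation}
On $1\le|t|\le L$ take $g(t)=R(t/L)$, where $R$ is the polynomial of degree less than $r$ that solves
\[
\int_{1/L\le|x|\le1}x^lR(x)\,dx=-(1-2\eta)\int_{|x|<1/L}x^l\,dx,\qquad0\le l<r.
\]
As $L\to\infty$, the matrix of this linear system tends to the invertible Gram matrix of $1,x,\dots,x^{r-1}$ on $[-1,1]$, and the right side tends to zero. So $\sup_{[-1,1]}|R|\le\eta/2$ for a large $L$ depending only on $r$ and $\eta$. For $u,v\in\R^k$, put
\[
G(u,v)=g(u^\top v/\delta).
\]
Note that $|G|\le1$.

\medskip\noindent\emph{Step 2: Gaussian correlations.} Let $T\subset\R^k$ be a set of between $1$ and $r$ vectors whose Gram matrix has all eigenvalues at least $\delta$. Let $v$ be standard Gaussian in $\R^k$. Then $(u^\top v)_{u\in T}$ has the law of $(U_u+\sqrt\delta Z_u)_{u\in T}$, where $U$ is a Gaussian vector and the $Z_u$ are independent standard normals, independent of $U$. Given $U$, the factors $G(u,v)$ are independent in this representation, with means
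\[
\sqrt\delta\int g(t)\,\phi\big(\sqrt\delta\,t-U_u/\sqrt\delta\big)\,dt ,
\]
where $\phi$ is the standard normal density. Expand $\phi$ in $t$ about zero to order $r-1$. The polynomial part integrates to zero by \eqref{eq:g}, and $\phi^{(r)}$ is bounded. Each mean is therefore $O(\delta^{r/2})$, uniformly in $U$. With $|g|$ in place of $g$, each mean is at most $L\sqrt\delta$. Hence
\begin{equation}\label{eq:gauss}
\Big|\E\prod_{u\in T}G(u,v)\Big|=O(n^{-9/2}),\qquad\text{and}\qquad
\E\prod_{u\in T}|G(u,v)|=O(n^{-9/2})\ \text{ if }|T|=r .
\end{equation}

\medskip\noindent\emph{Step 3: finite lists of positions.} We claim that there are pairwise disjoint sets $\mathcal U_1,\dots,\mathcal U_n$, $\mathcal V_1,\dots,\mathcal V_n\subset\R^k$, each of size $n^9$, with the following properties. Write $\mathcal U=\bigcup_i\mathcal U_i$ and $\mathcal V=\bigcup_j\mathcal V_j$.
\begin{enumerate}
\item[(i)] For every $j$ and every nonempty $T\subseteq\mathcal U$, of any size,
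\[
\Big|n^{-9}\sum_{v\in\mathcal V_j}\prod_{u\in T}G(u,v)\Big|\le n^{-4}.
\]
The same holds with the roles of the two families exchanged.
\item[(ii)] For every $u\in\mathcal U$ and every $j$, the fraction of $v\in\mathcal V_j$ with $|u^\top v|<\delta$ lies between $\delta/(4\log n)$ and $2\sqrt\delta$. No pair in $\mathcal U\times\mathcal V$ has $|u^\top v|=\delta$.
\end{enumerate}
Draw all the vectors independently from the standard Gaussian law. Almost surely they are distinct and no pair has $|u^\top v|=\delta$.

If the Gram matrix of $r$ vectors has an eigenvalue below $\delta$, then one of them lies within $\sqrt{r\delta}$ of the span of the others. For Gaussian vectors this has probability $O(\delta^{(k-r+1)/2})$. Each family has at most $n^{10r}$ subsets of size $r$, and
\[
n^{10r}\delta^{(k-r+1)/2}\le n^{-\varepsilon/4}.
\]
So with probability $1-o(1)$, Step 2 applies to every nonempty subset of $\mathcal U$, and of $\mathcal V$, of size at most $r$. In particular all norms are at least $\sqrt\delta$. With probability $1-o(1)$ they are also at most $\log n$.

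Condition on such a family $\mathcal U$. For $u\in\mathcal U$ and Gaussian $v$, the probability of $|u^\top v|<\delta$ lies between $\delta/(2\log n)$ and $\sqrt\delta$. By Hoeffding's inequality, the average over $\mathcal V_j$ of a function bounded by $1$ is within $n^{-4}/2$ of its mean, except with probability $2e^{-n/8}$. Apply this to the polynomially many products in \eqref{eq:gauss} and to the indicators of $|u^\top v|<\delta$. This gives (ii), and gives (i) for $|T|\le r$. For $|T|>r$, bound the product by the product of $|G(u,v)|$ over any $r$ elements of $T$. The exchanged statement follows by symmetry. We now fix lists that satisfy (i) and (ii).

\medskip\noindent\emph{Step 4: the prior.} Draw $u_i\in\mathcal U_i$ and $v_j\in\mathcal V_j$ uniformly and independently, and let
\[
S_{ij}=\sign\big(\delta^2-(u_i^\top v_j)^2\big).
\]
The argument of the sign is affine in the $k(k+1)/2$ distinct entries of $u_iu_i^\top$, so $S\in\cS_K$. Put $G_{ij}=G(u_i,v_j)$. Given the vectors, draw the votes independently with $P(Y_{ij}=1)=\eta+G_{ij}$. By \eqref{eq:g}, the protest rate is $\eta$ when $S_{ij}=1$, and lies in $[\eta/2,3\eta/2]$ when $S_{ij}=-1$.

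\medskip\noindent\emph{Step 5: proof of (b).} Let $\xi_{ij}=(\mathbb I(Y_{ij}=1)-\eta)/(\eta(1-\eta))$. These variables are bounded by $1/\eta$, and under $Q$ they are independent and centered. Given the vectors, the likelihood ratio of $Y$ with respect to $Q$ is $\prod_{i,j}(1+G_{ij}\xi_{ij})$. For a set $F$ of cells, write $G_F$ and $\xi_F$ for the products over $F$. If $\deg f\le2D<|F|$, then $\E_Q[f\xi_F]=0$. Hence, for $\deg f\le 2D$,
\begin{equation}\label{eq:expand}
\E_Pf=\sum_{|F|\le2D}\E[G_F]\;\E_Q[f\xi_F],\qquad |\E_Q[f\xi_F]|\le\eta^{-|F|}\,\E_Q|f| .
\end{equation}

Let $m(F)$ be the larger of the number of rows and the number of columns that $F$ meets. Given all the $u_i$, which are distinct, the $v_j$ are independent. By (i), each column that $F$ meets contributes a factor of absolute value at most $n^{-4}$ to the conditional mean of $G_F$. The same holds with rows and columns exchanged, so
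\begin{equation}\label{eq:coef}
|\E[G_F]|\le n^{-4m(F)} .
\end{equation}

The sets with $m(F)=m$ are covered by at most $n^{2m}$ grids of $m$ rows and $m$ columns. With Step 6 in mind, we allow each grid one extra row and one extra column. For such a grid and $1\le m\le2D$,
\begin{equation}\label{eq:count}
\sum_{F\subseteq\text{grid},\ |F|\le2D}\eta^{-|F|}
\le\min\Big\{(1+1/\eta)^{4m^2},\ (1+4m^2/\eta)^{2D}\Big\}\le n^m .
\end{equation}
For the last inequality, use the first bound when $m\le\log n/(4\log(1+1/\eta))$. For larger $m$, the logarithm of the second bound is $O(D\log D)=o(\log^2n)$, while $m\log n$ is at least a constant times $\log^2n$. Combining \eqref{eq:coef} and \eqref{eq:count},
\[
\sum_{1\le|F|\le2D}\eta^{-|F|}\,|\E[G_F]|\le\sum_{m\ge1}n^{2m}\,n^m\,n^{-4m}\le\frac2n .
\]
Together with \eqref{eq:expand}, this proves (b).

\medskip\noindent\emph{Step 6: proof of (a).} Fix a cell $(i,j)$ and repeat Step 5 conditionally on $u_i$ and $v_j$. Now $m(F)$ counts only rows other than $i$ and columns other than $j$, and row $i$ and column $j$ are added to every grid. Bounds \eqref{eq:coef} and \eqref{eq:count} remain valid. The only sets with $m(F)=0$ are $\emptyset$ and $\{(i,j)\}$. Thus, for $\deg f\le D$,
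\[
\big|\E_P[f\mid u_i,v_j]\big|\le\Big(1+\frac1\eta+\frac2n\Big)\E_Q|f|\le\frac2\eta\,(\E_Qf^2)^{1/2}\le\frac3\eta\,(\E_Pf^2)^{1/2}.
\]
The last inequality uses (b) for $f^2$, which gives $\E_Qf^2\le2\E_Pf^2$.

Let $H=\mathbb I(S_{ij}=1)$, which is a function of $(u_i,v_j)$. Put $p=\E_PH$ and $x=(\E_Pf^2)^{1/2}$. Then $|\E_P[fH]|\le3px/\eta$, so
\[
\E_P(f-H)^2\ge x^2-\frac{6px}{\eta}+p\ge p-\frac{9p^2}{\eta^2}\ge\frac p2 ,
\]
because $p\le2\sqrt\delta\to0$ by (ii). Apply this with $f=(f_{ij}+1)/2$. Using (ii) again,
\[
\E_P(f_{ij}-S_{ij})^2\ge2p\ge\frac{\delta}{2\log n}\ge n^{-\varepsilon}.
\]
Summing over the cells proves (a).

\medskip\noindent\emph{Step 7: proof of (c).} Hold out each vote independently with probability $\eta$ and replace it by a fair coin. Given the vectors, the modified votes are independent with protest rates at most $2\eta$. Run the estimator on them, and let $A$ be the set of held-out cells with $\hat S_{ij}=1$. Decide for $P$ if $|A|\ge n$ and more than half of the original votes in $A$ are yeas.

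Under $Q$, condition on the held-out set and on $\hat S$. The original votes in $A$ are still independent, and each is a yea with probability $\eta<1/4$. The test errs with probability at most $e^{-n/8}$.

Under $P$, let $N_+$ be the number of sincere yeas. Given the $u_i$, it is a sum of $n$ independent column counts in $[0,n]$, so its variance is at most $n$ times its mean. By (ii), that mean is at least $n^2\delta/(4\log n)$. Chebyshev's inequality gives $N_+\ge n^2\delta/(8\log n)$ with probability $1-o(1)$. On this event $n\le n^{2-\varepsilon}=o(N_+)$.

With probability $1-o(1)$, there are $(\eta+o(1))N_+$ held-out cells with $S_{ij}=1$, and a fraction $1-\eta+o(1)$ of their original votes are yeas. When the estimator succeeds, $A$ differs from this set in at most $n^{2-\varepsilon}$ cells. The test therefore decides for $P$ with probability $1-o(1)$. \qed

\end{document}
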